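# Asymptotically Exact Calibration Limits for Mixed-Precision Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A precision allocator spends one forward budget on two tasks: visiting allocations and averaging over inputs. We determine the resulting minimax regret, with its leading constant, for rules that observe network outputs. Consider ReLU networks whose size and numerical range are polynomial in the number of tensors, with exponentially many feasible allocations $M$ and losses in $[0,L]$. For fixed $\alpha>0$ and budgets $B=cM\le M^{2-\alpha}$, the minimax regret over all such networks is $(1+o(1))L\psi(c)$ for an explicit function $\psi$. This function equals $1-c$ up to $c=1/2$, then equals $1/(4c)$ up to $c=1$, and is asymptotic to $1/(ec)$. An earlier formula for one noiseless network family therefore gives the worst case only up to half the exhaustive budget. A single rule attains the minimax value and, up to a vanishing error, the minimax failure probability at every regret threshold. The result extends to candidate lists, and the lower bound uses integer networks with any precision menu. The rule is not computationally efficient, and all statements concern worst-case instances.

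## 1 Introduction

An allocation that has been evaluated can still be missed. Its advantage may be confined to inputs that the evaluation did not include. Repeating the evaluation reduces this risk but leaves less budget for other allocations.

The main theorem of *Calibration Limits in Mixed-Precision Quantization* [1] treats the case without sampling error. It constructs one family of ReLU networks with menu $\{2,4\}$ whose low-order profiles coincide. With $M$ feasible allocations, $T$ exact queries, and loss gap $L$, the minimax regret on that family is $L(1-(T+1)/M)_+$. This expression vanishes once there is one query per allocation, and it gives no upper bound for other networks.

We ask for the minimax regret over all networks of a given size, under the forward budget of [1]. Noisy losses might appear to require many samples for every allocation. However, all allocations of a small network are computed from the same few parameters. Their losses on one input can be predicted from a small measured subset, with few errors. Most of the budget can then be used to look for failures of that prediction, and observing one failure is enough to retain a candidate.

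This reduces selection to a search with overlooked targets, at asymptotically no cost. For polynomial-size networks with exponentially many allocations and $B\le M^{2-\alpha}$, we obtain the minimax expected regret and failure probabilities. The earlier formula is asymptotically the worst case when $B\le M/2$. At $B=M$ it gives zero, whereas the minimax regret tends to $L/4$. For fixed failure probability $\beta$ and $M^{\alpha-1}\le\epsilon=o(1)$, the least budget that keeps regret below $\epsilon L$ is $(1+o(1))(M/\epsilon)\ln(1/\beta)$.

**Relation to prior work.** HAWQ-V3 and CLADO choose precisions by optimizing additive or quadratic scores [2, 3]. Our lower bounds build on the hidden-allocation idea of [1]. The search problem inside them is the whereabouts search of Tognetti and Kadane [4, 5], including the principle that a location reserved for the final guess should not be searched.

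For unstructured arms, finding an $\epsilon$-optimal choice takes order $M\epsilon^{-2}\log(1/\beta)$ samples [6, 7], and Hassidim et al. study the leading constant [8]. Saad et al. exploit covariance between arms evaluated together [9]. Low-rank prediction of missing scores has been used for model selection and as a control variate [10–12]. The closest upper bound we know is that of Erez et al. [13]. For reward vectors of $\ell_1$-norm at most $s$, it has order $s/\epsilon^2+M/\epsilon$ up to logarithmic factors. They also use multiplicative weights to obtain a low-variance measurement design.

Our proof uses the Occam argument [14], weight doubling as in [15, 16], and multilevel Monte Carlo [17]. The contribution is the exact leading value: without assuming sparsity or low rank, we show that no class of sufficiently small networks is asymptotically harder than whereabouts search.

## 2 Budgets and network size

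### 2.1 Rules and regret

Each of $G$ weight tensors has a fixed quantized candidate at each of $q$ bit widths. These candidates form the bank. Let $\mathcal A$ be any set of $M\ge2$ feasible allocations, such as the set defined by a storage bound. An instance consists of a teacher, a bank, and an input law. As in [1], the loss $\ell(a,x)$ is teacher KL or squared teacher discrepancy, clipped to $[0,L]$. We take $L\ge1$ and write $R(a)=\mathbb E\,\ell(a,X)$.

A rule draws independent inputs and adaptively evaluates the teacher or a student on any input drawn so far. It may randomize, and it observes only outputs. Each evaluation costs one unit, and the total must never exceed $B$. The rule returns a nonempty list $\widehat{\mathcal A}\subseteq\mathcal A$ of at most $K$ allocations, with regret

$$\mathrm{Reg}=\min_{a\in\widehat{\mathcal A}}R(a)-\min_{a\in\mathcal A}R(a). \tag{1}$$

Ordinary selection is the case $K=1$. Our upper bound pays for the teacher on every draw, while our lower bounds allow the teacher to be free.

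### 2.2 Loss rows

The *loss row* of an input $x$ is the vector $(\ell(a,x)/L)_{a\in\mathcal A}$. Let $d\ge1$ be an integer. A class of instances has *description length at most $d$* if there is a set $\mathcal F\subset[0,1]^{\mathcal A}$ with $|\mathcal F|\le e^d$ such that every loss row of every instance lies within $1/M$ of $\mathcal F$ in the maximum norm. A rule may depend on the class, but it does not know the instance.

Let $\mathcal N(W,D)$ contain the instances given by feedforward graphs of ReLU and linear units, with at most $W$ nodes and edges in total and depth at most $D$. Tensors are disjoint nonempty sets of edges. Weights, biases, bank entries, and input coordinates are real numbers in $[-W,W]$. The bank is otherwise arbitrary, so it may come from rounding or reconstruction. The supplementary material shows that this class has description length at most

$$d=O\bigl(qW(D\log W+\log M)\bigr). \tag{2}$$

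Other architectures are covered by counting. If the model, its bank, and one input can be encoded in $b$ bits, then $d=b+1$ suffices.

## 3 The minimax value

### 3.1 A search formula gives the worst case

For $p\in[0,1]$ and $c\ge0$, let $\phi_p(c)$ interpolate $(1-p)^c$ linearly between integers, with $0^0=1$:

$$\phi_p(c)=(1-p)^{\lfloor c\rfloor}\bigl(1-p(c-\lfloor c\rfloor)\bigr),\qquad \psi(c)=\max_{0\le p\le1}p\,\phi_p(c).$$

For budget $B$ and list limit $K$, put

$$N=M-K,\qquad c=\frac BN,\qquad \Phi_p=\frac NM\,\phi_p(c),\qquad \Psi=\frac NM\,\psi(c). \tag{3}$$

Below, $C$ and $\delta_0$ are positive absolute constants, and $C_1$ depends only on the menu and $L$.

**Theorem 1.** *Fix a menu, a feasible set of size $M$, and integers $B\ge0$ and $1\le K<M$.*

*(a) For every $p\in(0,1]$ and either loss, there are $M$ instances in $\mathcal N(C_1G,5)$, with integer parameters and affine rounding, whose teacher outputs and infeasible-allocation outputs coincide. Each has one optimum, and every other feasible allocation has regret $pL$. The minimax probability that the list misses the optimum is exactly $\Phi_p$, even if teacher and infeasible evaluations are free.*

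*(b) Let a class of instances have description length at most $d$, and suppose that*

$$\delta:=\left(\frac{(1+c)\,d\,\ln^5M}{N}\right)^{1/7}\le\delta_0. \tag{4}$$

*Then one rule with budget $B$ satisfies, on every instance in the class and for every $p\in(0,1]$,*

$$\mathbb P(\mathrm{Reg}\ge pL)\le\Phi_p+C\delta,\qquad \mathbb E\,\mathrm{Reg}\le(1+C\delta)L\Psi.$$

*If the class in (b) contains the families in (a), its minimax expected regret therefore lies in $[L\Psi,(1+C\delta)L\Psi]$. Its minimax probability of regret at least $pL$ lies in $[\Phi_p,\Phi_p+C\delta]$.*

The supplementary material proves both parts. At $p=1$, one evaluation reveals an allocation's risk, and $\Phi_1=(1-(B+K)/M)_+$. This gives both formulas in Theorem 1 of [1]. Smaller values of $p$ hide the optimum on most inputs. Part (b) shows that, under (4), nothing else a network can do makes selection substantially harder.

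### 3.2 Rare inputs dominate after half the exhaustive budget

Maximizing over $p$ gives

$$\psi(c)=\begin{cases}1-c,&0\le c\le1/2,\\ 1/(4c),&1/2\le c\le1,\\ c^c/(c+1)^{c+1},&c=1,2,\ldots\end{cases}$$

Since $\psi$ is nonincreasing, $\psi(c)\sim1/(ec)$ as $c\to\infty$.

| Budget $B/M$ | Formula of [1] with $T=B$ | Minimax value $\psi$ | Hardest $p$ |
|---|---|---|---|
| 1/4 | 0.750 | 0.750 | 1 |
| 1/2 | 0.500 | 0.500 | 1 |
| 3/4 | 0.250 | 0.333 | 2/3 |
| 1 | 0 | 0.250 | 1/2 |
| 2 | 0 | 0.148 | 1/3 |
| 10 | 0 | 0.035 | 1/11 |

Table 1: Limiting expected regret divided by $L$, for the classes in Corollary 2.

**Corollary 2.** *Fix the menu, $L$, and $\alpha\in(0,1)$. Let $G\to\infty$ with $M\ge2^{\alpha G}$, $C_1G\le W\le G^{O(1)}$, $D\ge5$, and $K=1$. Uniformly for $B\le M^{2-\alpha}$, the minimax expected regret over $\mathcal N(W,D)$ is*

$$\bigl(1+O(M^{-\alpha/8})\bigr)\,L\,\psi(B/M).$$

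*If $\beta\in(0,1)$ is fixed and $M^{\alpha-1}\le\epsilon=o(1)$, the least budget guaranteeing $\mathbb P(\mathrm{Reg}\ge\epsilon L)\le\beta$ on this class is*

$$(1+o(1))\,\frac M\epsilon\,\ln\frac1\beta.$$

### 3.3 Why one disagreement is enough

The rule fixes a small random set of allocations and predicts each loss row from its entries on that set. It spends almost all its budget comparing predictions with actual losses, about $c$ times per allocation. Any disagreement places the allocation on a shortlist. The allocations with the best predicted means are added, and a final comparison chooses among them.

Suppose the optimum is mispredicted on a fraction $p$ of inputs. It escapes these checks with probability about $\phi_p(c)$, and its predicted mean is off by at most about $pL$. The product is at most $L\psi(c)$. The main work in the proof is to estimate the predicted means, exclude optimistic predictions, and compare the shortlist using a vanishing share of the budget.

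## 4 What the formula requires

### 4.1 Visible inputs do not change the expected regret

A practical rule knows its calibration pool and can choose inputs from it. Slightly larger networks make this knowledge useless.

**Proposition 3.** *For every integer $P\ge2$, there is a family in $\mathcal N(W,8)$, with $W=O(G+\log^2M\log P)$, whose common input law is uniform on a known pool of $P$ inputs. Every rule that inspects this pool and chooses its inputs from it has worst-case expected regret at least*

$$L\left[\left(1-\frac{\lceil c\rceil}{P}\right)\Psi-\frac2{M^2}\right].$$

*The constant in the size bound depends only on the menu and $L$.*

For $P=M^3$ and under (4), this bound is $(1-O(\delta))L\Psi$. The proposition still excludes reading the weights or evaluating inputs outside the pool.

### 4.2 Two limits on the upper bound

**Proposition 4.** *Let $K=1$ and $B\ge M$.*

*(a) For $2\le k\le M$, the minimax expected regret over $\mathcal N(C_1kG,5)$ is at least $(L/24)\sqrt{k/B}$.*

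*(b) A rule that evaluates at most one student on each drawn input has worst-case expected regret at least $(L/24)\sqrt{M/B}$ over $\mathcal N(C_1G,5)$.*

The proof embeds the standard bandit lower bound [18] in our networks. Since $\Psi\le M/B$, part (a) shows that the formula fails when $kB/M^2\to\infty$. For fixed depth $D\ge5$, $M\ge2^{\alpha G}$, $2C_1G\le W\le M$, and $B\ge M$, its range of validity is therefore $BW\ll M^2$, up to powers of $\log M$. Part (b) shows that shared inputs are necessary when $B/M$ is large.

## 5 Discussion

Under (4), the leading cost of calibration is discovering where a prediction fails. Averaging noisy losses contributes only to the error term. The hardest network hides its optimum on a fraction of inputs that depends on the budget, and the noiseless construction is hardest only up to half an evaluation per allocation.

The rule searches a cover of the loss rows and enumerates allocations, so its guarantee concerns forward counts rather than running time. Condition (4) requires many more allocations than parameters and does not hold for the five-tensor experiments of [1]. We do not claim that the exponent $1/7$ is optimal. Lower bounds for rules that read the weights, and the behavior of typical trained networks, are not addressed.

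# Supplementary material

## A Preliminary estimates

### A.1 The search formula

Let $j=\lfloor c\rfloor$. Then $\phi_p(c)=\mathbb E(1-p)^t$, where $t\in\{j,j+1\}$ has mean $c$. This function is nonincreasing in both arguments and convex in $c$. Taking derivatives in $c$ between integers,

$$|\partial_c\phi_p|\le\frac1{j+1},\qquad |\partial_c(p\phi_p)|\le\frac4{(j+1)^2},\qquad |\partial_p\phi_p|\le c,\qquad |\partial_p(p\phi_p)|\le1. \tag{5}$$

The first two bounds follow by maximizing $p(1-p)^j$ and $p^2(1-p)^j$. The third follows from $\mathbb Et=c$. For the fourth, $(1-p)^t-tp(1-p)^{t-1}$ is a difference of two probabilities. Finally, $\psi(j+1)\le\psi(c)\le\psi(j)$ gives

$$\frac1{2e(j+1)}\le\psi(c)\le\frac1{j+1}. \tag{6}$$

### A.2 Proof of (2)

There are $\exp(O(W\log W))$ choices of graph, unit types, outputs, tensor labels, and loss type. For each choice, a loss row is determined by at most $(q+1)W$ numbers in $[-W,W]$: the weights, bank entries, biases, and input coordinates.

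Put $H=4W^2$. By induction, activations at depth $t$ have magnitude at most $H^{t+1}$. Changing each number by at most $\tau$ changes them by at most $\tau H^{t+1}$, because

$$W(W\tau H^t+\tau H^t)+\tau\le\tau H^{t+1}.$$

On outputs bounded by $A=H^{D+1}$, the gradient of the squared loss in the teacher and student outputs has $\ell_1$-norm at most $8A$. For KL, the teacher logits contribute at most $4A$ and the student logits at most $2$. Clipping and dividing by $L$ do not increase a Lipschitz constant. The row is thus $8H^{2D+2}$-Lipschitz in the maximum norm. A grid of mesh $(8MH^{2D+2})^{-1}$ gives the required cover, and counting its points gives (2). ∎

## B Proof of Theorem 1(a)

### B.1 An integer network

Affine rounding to $b$ bits replaces each weight by the nearest of $2^b$ equally spaced points between the tensor's extremes. Let $\Gamma$ be four times the least common multiple of the numbers $2^b-1$ over the menu. Give every tensor the weights $(0,\Gamma/2-1,\Gamma)$.

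The step $\Delta_b=\Gamma/(2^b-1)$ is a multiple of four, and $\Gamma/2$ lies midway between two grid points. Rounding therefore fixes the outer weights and lowers the middle weight by $e_b=\Delta_b/2-1$. The $e_b$ are distinct positive integers. For menu $\{2,3,4\}$, the tensor is $(0,209,420)$ and these errors are $69,29,13$.

Apply tensor $g$ to three input coordinates fixed at $-1$, and add the bias $3\Gamma/2-1$. The result $u_g$ is zero in the teacher and $e_{a_g}$ under allocation $a$. Let $\sigma(t)=\max\{t,0\}$. For a nonempty set $I\subseteq\mathcal A$ and binary input coordinates $x_0$ and $(x_s)_{s\in I}$, define

$$\rho_s=\sum_g\bigl[\sigma(u_g-e_{s_g})+\sigma(e_{s_g}-u_g)\bigr],\qquad z=\sigma\Bigl(1-\sigma(1-u_1)-x_0-\sum_{s\in I}\sigma(x_s-\rho_s)\Bigr).$$

The teacher has $z=0$. A student has $u_1\ge1$, and $\rho_s$ is zero if $a=s$ and at least one otherwise. Hence

$$z_a(x)=\begin{cases}(1-x_0)(1-x_a),&a\in I,\\ 1-x_0,&a\notin I.\end{cases} \tag{7}$$

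With $\kappa=\lceil2L+2\rceil$, output $\kappa z$ for regression or logits $(0,\kappa z)$ for classification. Both $\kappa^2$ and the KL value $\ln\cosh(\kappa/2)$ are at least $L$, so the clipped loss is $Lz_a(x)$.

The network has depth five and $O(|I|G)$ nodes and edges. Its parameters are integers bounded in terms of the menu and $L$. It therefore lies in $\mathcal N(C_1|I|G,5)$ for a suitable $C_1$.

### B.2 The exact value

For each $s\in\mathcal A$, take $I=\{s\}$, $x_0=0$, and $x_s\sim\mathrm{Bernoulli}(p)$. Then $R(s)=(1-p)L$. Every other allocation, feasible or not, always has $z=1$ and risk $L$.

Fix the rule's random seed. Its *null run* is the run in which every student evaluation returns $z=1$. Let $t_s$ count the distinct draws on which that run evaluates $s$, so $\sum_s t_s\le B$. On instance $s$, all these draws have $x_s=0$ with probability $(1-p)^{t_s}$, and the actual run is then the null run.

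Choose $N$ allocations absent from the null run's list. For a uniform target $s$, convexity and monotonicity of $\phi_p$ bound the miss probability below by

$$\frac1M\sum_{s\text{ chosen}}(1-p)^{t_s}\ge\frac NM\,\phi_p(B/N)=\Phi_p.$$

Averaging over seeds proves the lower bound.

For equality, order the allocations uniformly at random and reserve the first $K$. Spread $B$ evaluations on fresh inputs as evenly as possible over the others. Return an allocation on which $z=0$ was observed, or the reserved list if there is none. Every target is missed with probability $\Phi_p$. ∎

The three-unit readout of [1] can be retained for menu $\{2,4\}$. Use tensors $(0,2,45)$, whose middle weight $v_g$ is $2$ in the teacher and $0$ or $3$ in a student. Let $\rho_s$ be the sum of $v_g$ over $s_g=2$ and of $3-v_g$ over $s_g=4$. The output

$$\sqrt\lambda\,\bigl[\tfrac12\sigma(2-v_1)+\sigma(v_1-2)-\sigma(x_s-\rho_s)\bigr]$$

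gives the same squared losses with any $\lambda\in(0,L]$ in place of $L$. A payload limit of $2G-r-1$ bytes makes exactly the order-$r$ profiles infeasible, and $p=1$ recovers the theorem of [1].

## C Proof of Theorem 1(b)

Divide losses and regret by $L$. Let $Y$ be a random loss row, and put $\mu=\mathbb EY$ and $\Lambda=\ln M$. For small $\delta_0$, condition (4) forces $M\ge3$, so $\Lambda\ge1$. All implied constants in Sections C.1–C.5 are absolute. Measuring a row on a set $S$ costs $|S|+1$ evaluations.

We use Bernstein's inequality in the following form. For $u$ independent copies of a variable in $[-1,1]$ with second moment at most $v$, the average differs from the mean by

$$O\bigl(\sqrt{v\Lambda/u}+\Lambda/u\bigr), \tag{8}$$

except with probability $2M^{-3}$.

### C.1 Predicting a row

Order the cover $\mathcal F$. For $S\subseteq\mathcal A$ and a loss row $y$, let $h_S(y)$ be the first member of $\mathcal F$ within $1/M$ of $y$ on every coordinate in $S$. It exists and depends only on those coordinates. Its error set is

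$$E_S(y)=\{a:|h_S(y)_a-y_a|>1/M\}.$$

If $\pi=\mathbb P(a\in E_S(Y))$, for fixed or random $S$, then

$$|\mathbb E\,h_S(Y)_a-\mu_a|\le\pi+M^{-1},\qquad \mathbb E\,(h_S(Y)_a-Y_a)^2\le\pi+M^{-2}. \tag{9}$$

**Lemma 5.** *Let $S$ consist of $m$ independent draws from a distribution $w$ on $\mathcal A$. For every fixed loss row $y$,*

$$\mathbb E\exp\bigl(m\,w(E_S(y))\bigr)\le e^d.$$

*In particular, $\mathbb E\,w(E_S(y))\le d/m$.*

*Proof.* For $f\in\mathcal F$, let $A_f=\{a:|f_a-y_a|>1/M\}$. The error set equals some $A_f$ disjoint from $S$. The expectation is thus at most

$$\sum_{f\in\mathcal F}e^{mw(A_f)}(1-w(A_f))^m\le|\mathcal F|.$$

Jensen's inequality gives the second claim. ∎

### C.2 Estimating predicted means

**Lemma 6.** *Let $U\subseteq\mathcal A$ be nonempty, let $1/M\le\eta\le1$, and let $J\ge0$ be an integer with $2^J\le\Lambda/\eta$. There is a procedure that always uses $O(2^J|U|+d\Lambda^5/\eta^2)$ evaluations and returns a vector $\widehat z$ and a distribution $\mathcal D$ on sets of at most $d2^J$ allocations. With probability $1-O(1/M)$, every $a\in U$ satisfies*

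$$\mathbb P(a\in E_S(Y))\le14\Lambda2^{-J},\qquad |\widehat z_a-\mathbb E\,h_S(Y)_a|=O(\eta),$$

*where $S\sim\mathcal D$ and $Y$ are fresh and independent.*

*Proof.* For each $j=0,\ldots,J$, start with weights $\omega_a=1$ on $U$ and run $2^j$ rounds. In round $t$, form $S_t$ from $d2^j$ independent draws from the normalized weights. Measure a fresh row $Y_t$ on $U$, and double $\omega_a$ for each $a\in U\cap E_{S_t}(Y_t)$. Over all levels, this costs $O(2^J|U|)$.

By Lemma 5, a round multiplies the total weight by at most $1+2^{-j}$ in conditional expectation. The expected final total is therefore at most $eM$.

Let $\pi_t(a)=\mathbb P(a\in E_{S_t}(Y)\mid S_t)$. Given the past and $S_t$, round $t$ multiplies $1/\omega_a$ in expectation by $1-\pi_t(a)/2\le e^{-\pi_t(a)/2}$. The final weights thus satisfy

$$\mathbb E\Bigl[\omega_a^{-1}\exp\Bigl(\tfrac12\sum_t\pi_t(a)\Bigr)\Bigr]\le1.$$

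Apply Markov's inequality to the total weight and to each of these variables. Except with probability $2M^{-2}$, all $a\in U$ satisfy

$$\exp\Bigl(\tfrac12\sum_t\pi_t(a)\Bigr)\le M^3\omega_a\le eM^6.$$

Let $\mathcal D_j$ be uniform on $S_1,\ldots,S_{2^j}$. Its error probability at each $a\in U$ is then at most $(2+12\Lambda)2^{-j}\le14\Lambda2^{-j}$. Condition on designs with this property at all $J+1=O(\Lambda)$ levels, and set $\mathcal D=\mathcal D_J$.

Let $Z^j$ be the prediction of $Y$ from an independent set drawn from $\mathcal D_j$, and let $Z^{-1}=0$. Since $2^j\le M\Lambda$, (9) gives $\mathbb E(Z^j_a-Y_a)^2\le15\Lambda2^{-j}$. For predictions of the same row, it follows that

$$\mathbb E(Z^j_a-Z^{j-1}_a)^2=O(\Lambda2^{-j})\qquad(0\le j\le J).$$

Average $Z^j-Z^{j-1}$ over $n_j=\lceil\Lambda^4/(2^j\eta^2)\rceil$ independent repetitions. The restriction on $J$ gives $n_j\ge\Lambda^3/\eta$. By (8), each coordinate has error $O(\eta/\Lambda)$, except with probability $2M^{-3}$. The cost at this level is $O(d2^jn_j)=O(d\Lambda^4/\eta^2)$.

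Let $\widehat z$ be the sum of these averages. Their means telescope to $\mathbb EZ^J$. Summing errors and costs over the levels gives the claimed bounds, with total failure probability $O(\Lambda M^{-2})$. ∎

### C.3 The rule and its cost

First let $K=1$, so $N=M-1$. Set

$$n=\lfloor c\rfloor+1,\qquad \eta=\frac\delta n,\qquad m=\left\lceil\frac{\delta^4M}{\Lambda^2}\right\rceil,\qquad \zeta=\frac{3d\Lambda^3}{\delta^4},\qquad k=\left\lfloor\frac\zeta\eta\right\rfloor+1.$$

The definition of $\delta$ implies

$$dn\Lambda^5\le\delta^7M. \tag{10}$$

In particular, $n\le M$, $\eta\ge1/M$, and $dn\le m\le2\delta^4M/\Lambda^2$.

Let $T=B-\lceil C_0\delta nM\rceil$ and $c'=T/N$, with the absolute constant $C_0$ chosen below. If $T<0$, return any allocation. Otherwise perform the following steps, with fresh inputs in each.

1. **Fix a predictor.** Form $S$ from $m$ uniform draws from $\mathcal A$. Write $V=h_S(Y)$.

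2. **Check it.** Order the allocations uniformly at random and reserve the first. Divide $T$ checks as evenly as possible among the others. Draw $n$ rows and measure each on $S$. For an allocation assigned $t\le n$ checks, measure its loss on the first $t$ rows. Let $F$ contain the reserved allocation and every allocation found in an error set. If $|F|>k$, stop and return any allocation.

3. **Estimate its means.** If $\delta n\ge1$, apply Lemma 6 on $\mathcal A$ with $\delta n/2<2^J\le\delta n$, and let $Z$ be the prediction of $Y$ from a set drawn from $\mathcal D$. Otherwise put $Z=\widehat z=0$. Let $\widehat\nu$ be $\widehat z$ plus the average of $V-Z$ over $n'=\lceil n\Lambda^2/\delta^3\rceil$ independent repetitions, with $S$ fixed.

4. **Form a shortlist.** Let $U$ be the union of $F$ and the $\min\{k,M\}$ allocations with smallest $\widehat\nu_a$.

5. **Compare.** Apply Lemma 6 on $U$ with $\Lambda/(2\eta)<2^J\le\Lambda/\eta$. Return the member of $U$ with the smallest estimate.

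Beyond its $T$ checks, Step 2 costs at most $n(m+1)=O(\delta nM)$. Step 3 costs

$$O\bigl(\delta nM+dn^2\Lambda^5/\delta^2+n'(m+dn+1)\bigr)=O(\delta nM).$$

Since $|U|\le2k=O(dn\Lambda^3/\delta^5)$, Step 5 costs

$$O\bigl(dn^2\Lambda^4/\delta^6+dn^2\Lambda^5/\delta^2\bigr)=O(\delta nM).$$

Both estimates use (10), hold on every run, and are independent of $T$. Choose $C_0$ to cover their sum with the extra cost of Step 2. The rule then never exceeds $B$.

We have $c-c'=O(\delta n)$. Take $\delta_0$ small enough that $c-c'\le n/4$. If $T<0$, then $c<n/4\le(1+c)/4$, so $n=1$ and $c=O(\delta)$. In that case $\Psi$ and every $\Phi_p$ are at least $\Phi_1=1-O(\delta)$, and any output satisfies the theorem. We now assume $T\ge0$ and note that

$$\lfloor c'\rfloor+1\ge\max\{1,\,3n/4-1\}\ge n/4. \tag{11}$$

### C.4 Regret

Fix an optimum $a^*$. Given $S$, put $\nu=\mathbb E[V\mid S]$ and $p_a=\mathbb P(a\in E_S(Y)\mid S)$. The random order and the fresh rows in Step 2 give the identity

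$$\mathbb P(a^*\notin F\mid S)=\frac NM\,\phi_{p_{a^*}}(c'). \tag{12}$$

Call $a$ *regular* if $p_a\le8\Lambda/n$. Each of the following statements fails with probability $O(1/M)$.

*(i) $\sum_ap_a\le\zeta$ and $|F|\le k$.* Lemma 5 gives $\mathbb E\exp(m|E_S(Y)|/M)\le e^d$. By Jensen's inequality over $Y$, the same bound holds with $\sum_ap_a$ in place of $|E_S(Y)|$. Since $\zeta\ge(M/m)(d+2\Lambda)$, each quantity exceeds $\zeta$ with probability at most $M^{-2}$. A union bound over the $n\le M$ rows gives $|F|\le1+\lfloor n\zeta\rfloor\le k$.

*(ii) The optimum is regular or belongs to $F$.* If it is not regular, then $n>8$, and (11) gives $\lfloor c'\rfloor\ge n/8$. The probability in (12) is then at most $e^{-p_{a^*}n/8}\le1/M$.

*(iii) Every regular $a$ has $|\widehat\nu_a-\nu_a|=O(\eta)$.* In either case of Step 3, outside the failure event of Lemma 6,

$$|\widehat z_a-\mathbb EZ_a|=O(\eta),\qquad \mathbb E(Z_a-Y_a)^2=O\bigl(\Lambda/(\delta n)\bigr).$$

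When $\delta n<1$, the second bound holds because $Y_a\le1$. For regular $a$, (9) gives $\mathbb E(V_a-Y_a)^2=O(\Lambda/n)$. Thus $V_a-Z_a$ has second moment $O(\Lambda/(\delta n))$, conditionally on $S$ and the design. With $n'$ samples, the error in (8) is $O(\delta/n)=O(\eta)$. Take a union bound over $a$.

*(iv) Every estimate on $U$ in Step 5 is within $O(\eta)$ of $\mu_a$.* This follows from Lemma 6 and (9), because $14\Lambda2^{-J}\le28\eta$.

Suppose all four statements hold. If $a^*\in U$, the regret is $O(\eta)$ by (iv). Otherwise $k<M$, and $a^*$ is regular by (ii). Since $k\eta>\zeta$, (i) shows that one of the $k$ allocations with smallest $\widehat\nu$, say $b$, has $p_b\le\eta$. It is regular and satisfies $\widehat\nu_b\le\widehat\nu_{a^*}$. By (9) and (iii),

$$\mu_b\le\nu_b+O(\eta)\le\nu_{a^*}+O(\eta)\le\mu_{a^*}+p_{a^*}+O(\eta).$$

The returned allocation is within $O(\eta)$ of $b$ or better, by (iv). Hence, for an absolute constant $C_2$ and with probability $1-O(1/M)$,

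$$\mathrm{Reg}\le p_{a^*}\mathbf 1\{a^*\notin F\}+C_2\eta. \tag{13}$$

Regret is always at most one, and $1/M\le\eta$. Equations (12) and (13) therefore give

$$\mathbb E\,\mathrm{Reg}\le\frac NM\,\psi(c')+O(\eta).$$

By (5) and (11), $\psi(c')-\psi(c)=O(\delta n/n^2)=O(\eta)$. By (6), $\eta=O(\delta\Psi)$. This proves the expectation bound.

For $p>C_2\eta$, equations (12) and (13) and monotonicity in $p$ give

$$\mathbb P(\mathrm{Reg}\ge p)\le\frac NM\,\phi_{p-C_2\eta}(c')+O(1/M).$$

By (5), replacing $p-C_2\eta$ with $p$ changes $\phi$ by at most $C_2\eta n=O(\delta)$. By (5) and (11), replacing $c'$ with $c$ also changes it by $O(\delta)$. The probability is thus at most $\Phi_p+O(\delta)$. For $p\le C_2\eta$, the bound is automatic, because $\Phi_p\ge1-1/M-cp=1-O(\delta)$.

### C.5 Lists

For $K>1$, place $K-1$ uniformly chosen allocations on the list. Apply the preceding rule to the remaining $M'=N+1$ allocations and add its output. Restricting $\mathcal F$ to these allocations gives a cover of radius at most $1/M'$. The value of $c$ is unchanged, and the new value of $\delta$ is no larger.

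Regret is zero if $a^*$ is among the first $K-1$ allocations. Otherwise, an event of probability $M'/M$, the restricted problem has the same optimal risk. Multiplying its two bounds by $M'/M$ proves the theorem. ∎

### C.6 Proof of Corollary 2

We may assume $D\le W$. By (2), $d$ is polynomial in $G$, and $G=O(\log M)$. For $B=O(M^{2-\alpha})$, we have $(1+c)/N=O(M^{-\alpha})$ and hence $\delta=O(M^{-\alpha/8})$. Equations (5) and (6) give $\Psi=(1+O(1/M))\psi(B/M)$. Theorem 1 now proves the first claim.

For fixed $t>0$ and $B=\lfloor tM/\epsilon\rfloor$, we have $\Phi_\epsilon\to e^{-t}$ and $\delta\to0$. This budget is eventually insufficient if $t<\ln(1/\beta)$ and sufficient if $t>\ln(1/\beta)$. ∎

## D Proofs for Section 4

### D.1 Proof of Proposition 3

We use the linear construction of limited independence [19] and an inclusion–exclusion argument as in [20]. Put

$$j=\lceil16\ln M\rceil,\qquad l=\lceil2\log_2M\rceil,\qquad m=\lceil(j+1)\log_2P\rceil.$$

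Choose a pool of $P$ vectors in $\mathbb F_2^m$ such that every set of at most $j+1$ is linearly independent. A greedy choice succeeds because each new vector must avoid at most $P^j<2^m$ sums.

Choose a multiple $p\in(0,1)$ of $2^{-l}$ within $M^{-2}$ of a maximizer in the definition of $\psi(c)$. By (5), $p\phi_p(c)\ge\psi(c)-M^{-2}$. For a uniform matrix $A\in\mathbb F_2^{l\times m}$, let $v(x)$ indicate that $Ax$, read as a binary integer, is less than $p2^l$. On the pool, these are $(j+1)$-wise independent $\mathrm{Bernoulli}(p)$ variables.

The parity of an integer $y\in[0,m]$ equals $y+2\sum_{i=1}^{m-1}(-1)^i\sigma(y-i)$. Comparison with a fixed $l$-bit integer is a sum of at most $l$ disjoint conjunctions, each computed by one ReLU. Thus $v$ has a network of depth five and size $O(lm+l^2)$. Substitute it for $x_s$ in Section B.2. The result has depth eight and the stated size.

Fix the rule's seed. Let $t_s$ count the distinct pool inputs on which the null run evaluates $s$. If $s$ is absent from the null list and $v$ vanishes on those inputs, the regret is $LP^{-1}\sum_xv(x)$.

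Fix one of the $P-t_s$ untested inputs $x$ and condition on $v(x)=1$. The tested values remain $j$-wise independent. We claim that they all vanish with probability at least $(1-p)^{t_s}-M^{-2}$. The inclusion–exclusion sums through orders $j-1$ and $j$ agree with those for independent values. By the Bonferroni inequalities, the probability therefore differs from $(1-p)^{t_s}$ by at most

$$\binom{t_s}{j}p^j\le(ept_s/j)^j.$$

If $pt_s\le j/e^2$, this is at most $e^{-j}\le M^{-2}$. Otherwise $(1-p)^{t_s}\le e^{-j/8}\le M^{-2}$, and the claim is trivial.

For each $s$ absent from the null list, the expected regret over $A$ is consequently at least $L[p\,g(t_s)-M^{-2}]$, where $g(t)=(1-t/P)_+(1-p)^t$. This sequence is a product of nonnegative, nonincreasing, convex sequences, so it has the same properties. Its linear interpolation at $c$ is at least $(1-\lceil c\rceil/P)_+\phi_p(c)$. Averaging over $s$ and the seed as in Section B.2 proves the proposition. ∎

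Under (4), $c\le M$, and (6) gives $\delta\Psi\ge1/(2eM)$. This justifies the statement following the proposition for $P=M^3$.

### D.2 Proof of Proposition 4

In part (b), put $k=M$. In both parts, let $\epsilon=\frac16\sqrt{k/B}\le\frac16$ and use (7).

For (a), fix $I$ of size $k$ and set $x_0=0$. Let the $x_a$ be independent fair bits, except that the target $s\in I$ has $x_s\sim\mathrm{Bernoulli}(1/2+\epsilon)$. For (b), take $I=\{s\}$, with independent $x_0\sim\mathrm{Bernoulli}(1/2)$ and $x_s\sim\mathrm{Bernoulli}(2\epsilon)$.

In either case, each new evaluation of one of the $k$ candidates returns an independent bit $z$. Its mean is $1/2-\epsilon$ at $s$ and $1/2$ elsewhere. Other evaluations carry no information about $s$.

Let $\mathbb P_s$ be the law of the run with target $s$, and let $\mathbb P_0$ be the law with $\epsilon=0$. Let $t_s$ count evaluations of $s$. Each contributes at most $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_s)$. Writing $\widehat a$ for the returned allocation, the chain rule, Pinsker's inequality, and concavity give

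$$\frac1k\sum_s\mathbb P_s(\widehat a=s)\le\frac1k+\frac1k\sum_s\sqrt{2\epsilon^2\,\mathbb E_0t_s}\le\frac12+\epsilon\sqrt{\frac{2B}k}<\frac34.$$

Every other output has regret at least $\epsilon L$. Some target therefore has expected regret at least $\epsilon L/4=(L/24)\sqrt{k/B}$. ∎
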